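# On the Hardness of Learning Conjunctions with Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that under arbitrary distributions, efficient learning of monomials withstands only an inverse polynomial rate of malicious noise. Every polynomial time algorithm fails at rate $n^{-\kappa}$ for some $\kappa>0$, whatever form its hypothesis takes. The result assumes exponential hardness of planted random constraint satisfaction problems. We extend it to distributions with few zeros, and to other hardness assumptions.

## 1 Introduction

In learning with malicious noise [Val85], each example is supplied by an adversary with probability $\eta$. If running time is ignored, error $\epsilon$ can be reached with $\eta$ proportional to $\epsilon$, whatever the number of variables [KL88]. How much of this tolerance survives in polynomial time is a basic question, even for monomials.

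For monomials over $n$ variables, Valiant [Val85] handled a noise rate of order $\epsilon/n$, and Kearns and Li [KL88] gained a logarithmic factor. Mansour and Parnas [MP96] reached $\epsilon^{5/3}/n^{2/3}$ for product distributions. They also reached $\epsilon^3/\lambda^2$ when each variable is zero with probability at most $\lambda/n$, and pointed to arbitrary distributions as the next goal.

Further progress came from agnostic learning, since a learner that comes within a factor $R$ of the best monomial tolerates a noise rate of order $\epsilon/R$. Peleg [Pel07] obtained $R=\tilde O(\sqrt n)$, and Awasthi, Blum and Sheffet [ABS10] obtained every exponent above $1/3$. Nearly optimal error can be reached in time $2^{\tilde O(n^{1/3})}$ [DKR25, CPS25].

Strong lower bounds are known when the hypothesis must be a monomial [Fel06] or a halfspace [FGRW09]. For unrestricted hypotheses, agnostic learning of monomials is at least as hard as learning DNF [KSS92], which is hard under several assumptions [DS16, DV21, Var26]. That reduction needs noise rates close to $1/2$. Daniely [Dan16] proved hardness at rate $2^{-\log^{1-\nu}n}$, for every $\nu>0$, but for the richer class of halfspaces. We know of no published result that excludes even a small constant noise rate for monomials.

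We show that a polynomial loss is necessary.

1. For every $C$ there is a $\kappa>0$ such that no algorithm running in time $n^C$ tolerates noise rate $n^{-\kappa}$. In particular, the ratio $n^{o(1)}$ cannot be achieved in polynomial time. This assumes exponential hardness of planted constraint problems, of both fixed and large arity.
2. In the setting of [MP96], no algorithm running in time $n^C$ tolerates noise rate $\lambda^{-\kappa}$. Thus their polynomial dependence on $\lambda$ is necessary. This needs only fixed arity and hardness against polynomial size circuits.
3. No polynomial time algorithm tolerates noise rate $n^{-1/(\log\log n)^{b}}$, for an absolute constant $b$. This needs subexponential hardness at fixed arity, together with exponential hardness of Learning With Errors.

As in [KV94, DLS14], we turn a learner into a test that tells structured data from random data. A planted problem on $m$ variables whose constraints are $d$-wise uniform is believed to hide about $m^{d/2}$ bits. A DNF of width $w$ is a disjunction of about $m^w$ new variables. So if a DNF with $w<d/2$ can read the hidden bits with small error, we get more unpredictable examples than variables.

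The difficulty is that $2w$-wise uniformity already fixes the mean and variance of the number of satisfied terms. Our main lemma nevertheless constructs such a DNF, with $d>2.001w$. We compound this small gain by letting each planted problem hide the secret of the next, much as one composes local pseudorandom generators [App16]. A last level, which masks a codeword as in [JW99], makes the error inverse polynomial.

Section 2 gives the model and the assumptions. Section 3 presents the construction, and Section 4 analyzes it and proves the first result. The other two results are in Section 5.

## 2 The Learning Model

It suffices to prove lower bounds for monotone monomials. Let $c$ be such a monomial and $D$ a distribution on $\{0,1\}^n$. Under noise rate $\eta$, an example is $\langle x,c(x)\rangle$ with $x\sim D$ with probability $1-\eta$. Otherwise it comes from an arbitrary distribution on labeled examples.

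**Definition 2.1** *An algorithm tolerates noise rate $\eta$ on a class of distributions if, for all large $n$, every target $c$, every $D$ in the class and every noise distribution, with probability at least $3/4$ it outputs $h$ with $\Pr_D[h(x)\ne c(x)]\le 1/4$.*

The running time includes evaluating $h$, and there is no other restriction on $h$. When no class is named we mean all distributions. Let $\mathcal D(\lambda)$ be the class in which each variable is zero with probability at most $\lambda/n$.

Some hardness assumption is needed, since the best monomial can be found efficiently if P = NP. Let $\Sigma$ be the field with 32 elements. A distribution on $\Sigma^k$ is *$d$-wise uniform* if any $d$ coordinates are jointly uniform.

**Definition 2.2** *A constraint is a pair $(I,u)\in[m]^k\times\Sigma^k$. To plant a constraint for a secret $s\in\Sigma^m$ according to $\mu$, draw $I$ uniformly, draw $z\sim\mu$ independently, and set $u=z-s_I$. The problem $P_\mu(m,M)$ is to distinguish $\lfloor M\rfloor$ constraints, planted independently for one uniform secret, from as many uniform constraints. It is $\ell$-hard if no circuit of size $2^\ell$ has advantage above $1/\log\ell$.*

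Negations are not counted in the size of a circuit.

**Hypothesis 1 (Fixed arity)** *Let $\mu$ be a fixed $d$-wise uniform distribution with full support, where $d\ge2$. Then $P_\mu(a\ell,\,a^{d/2}\ell)$ is $\ell$-hard whenever $a$ and $\ell$ exceed a constant depending on $\mu$.*

This lies inside the range where no known algorithm succeeds [AOW15, RRS17]. Refuting uniform instances with these parameters requires sum-of-squares degree $\Omega(\ell a^{1/(d-1)}/\log a)$, for any predicate that supports a $d$-wise uniform distribution [KMOW17]. Full support supplies the noise that defeats Gaussian elimination.

We also use two milder forms. The *subexponential form* makes the claim only for $a\ge\ell^B$, for some constant $B$ depending on $\mu$. The *polynomial form* says that polynomial size circuits have advantage $o(1)$ on $P_\mu(m,m^{d/2})$. The latter is a version, for circuits and for the alphabet $\Sigma$, of the conjecture of Feldman, Perkins and Vempala [FPV15], which places the threshold at about $m^{(d+1)/2}$.

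For a linear code $Z\subseteq\Sigma^k$, let $\tilde Z$ be a uniform codeword in which each coordinate is independently replaced by a uniform symbol with probability $1/32$.

**Hypothesis 2 (Large arity)** *There is a $\delta>0$ such that for every large enough constant $A$, all large enough $k\le\ell$, and every linear code $Z\subseteq\Sigma^k$ of dual distance above $k/4$, the problem $P_{\tilde Z}(A\ell,\,A^{\delta k})$ is $\ell$-hard.*

This is an assumption about noisy linear equations, and any positive $\delta$ will do. Assumptions with growing arity appear in [Dan16, AR16], but they are less studied than Hypothesis 1. Section 5 gives evidence for this one, and shows what can be proved without it.

## 3 The Construction

A *literal* on a string $z$ over $\Sigma$ is a statement "$z_i=\sigma$". A DNF is an OR of terms, each an AND of a set of literals. It has *width* $w$ if no term has more than $w$ literals.

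A *gadget* consists of a DNF $f$ on $\Sigma^k$ and two distributions $\mu_0,\mu_1$ on $\Sigma^k$, where $\mu_1$ is either uniform or a translate of $\mu_0$. It has *stretch* $\rho$, a positive integer, if $\mu_0$ has full support and is $(2\rho+1)$-wise uniform.

We want $f$ to recover $b$ from $z\sim\mu_b$ even when some literals are misread. Mark each coordinate with probability at most $32\epsilon$, independently of $z$ and of the other coordinates. An adversary may reassign the truth values of all literals on marked coordinates. The gadget *takes $\epsilon$ to $\epsilon'$* if, for both values of $b$, the probability that the adversary can make $f$ differ from $b$ is at most $\epsilon'/2$.

A *tower* is given by gadgets $G_1,\dots,G_J$ and integers $a\ge1024$ and $\ell\ge1$. Let $G_j$ have DNF $f_j$, width $w_j$ and stretch $\rho_j$. Put
$$a_1=a,\qquad a_{j+1}=a_j^{\rho_j},\qquad m_j=a_j\ell .$$
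The tower encodes a message $y\in\{0,1\}^M$ in three steps.

1. Choose independent uniform secrets $s^j\in\Sigma^{m_j}$, for $1\le j\le J$.
2. The message of level $J$ is $y$. For $j<J$, the message of level $j$ lists the truth values of the $32m_{j+1}$ literals on $s^{j+1}$.
3. For each bit $b$ in the message of level $j$, publish a constraint planted for $s^j$ according to the distribution $\mu_b$ of $G_j$.

Since $a_j\ge1024$,
$$32m_{j+1}\le a_j^{(2\rho_j+1)/2}\,\ell. \tag{1}$$
So each level below the top has no more constraints than Hypothesis 1 allows.

We attach to each published constraint a *formula*, which is a DNF in the literals on $s^1$. At level 1 it is $f_1(s^1_I+u)$. At level $j>1$, write $f_j(s^j_I+u)$ as a DNF in the literals on $s^j$. Replace each literal by the formula of the constraint at level $j-1$ that carries its truth value, and multiply out.

The formulas can be written down from the published data alone. Those at the top, $F_1,\dots,F_M$, have width $w_1\cdots w_J$. A message bit is *wrong* if it differs from the value of its formula on $s^1$.

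Finally, we turn the formulas into examples. Suppose each $F_i$ has at most $K$ terms, and at most $n/2$ different terms can occur in all. If a term $T$ occurs in a fraction $\nu_T$ of the formulas, assign to it $\lceil\nu_T n/(2K)\rceil$ Boolean variables of its own. Since $\sum_T\nu_T\le K$, a total of $n$ variables suffices.

To draw an example, choose $i\in[M]$ uniformly. For each term of $F_i$, choose one of its variables at random and set it to zero. Set all other variables to one, and give the label $1-y_i$.

The target $c$ is the conjunction of all variables assigned to terms that $s^1$ satisfies. Thus $c(x)=1-F_i(s^1)$, and the label is correct exactly when $y_i$ is not wrong.

## 4 Proof of Correctness

We first build two gadgets. We then show that a tower has few wrong bits, that its published data looks uniform, and that a learner would tell it from uniform.

**Lemma 4.1 (Chernoff Bound)** *If a sum $X$ of independent indicators has mean at most $E$, then $\Pr[X\ge2E]\le e^{-E/3}$.*

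Say that a real function on $\Sigma^k$ has *order* $i$ if, under the uniform distribution, it is orthogonal to every function of fewer than $i$ coordinates. Orders add when functions of disjoint sets of coordinates are multiplied. A density of the form $1+\psi$, where $\psi$ has order $d+1$, is $d$-wise uniform.

Fix $\gamma=1/2000$, and let $t$ be a multiple of 2000. Split $z\in\Sigma^{2t}$ into $t$ pairs. Let $g(z)=1$ if every pair contains a zero. This is a DNF of width $t$. Let $H$ be the set of $z$ with $g(z)=1$ in which at most $t/62$ pairs contain two zeros.

The main lemma shows that $H$ is almost invisible to functions of slightly more than $t$ coordinates.

**Lemma 4.2** *There is a function $\phi$ of order $(1+\gamma)t+1$ such that $|\phi(z)-1_H(z)|\le e^{-t/3000}$ for every $z$.*

**Proof:** Let $Y$ be the number of zeros in a pair, and let $\theta=1/31$. The values $Y=0,1,2$ have probabilities proportional to $1,2\theta,\theta^2$. Define the following functions of a pair, and let $\beta_2=0$.

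| | $Y=0$ | $Y=1$ | $Y=2$ |
|---|---|---|---|
| $\alpha_0$ | $2\theta$ | $0$ | $0$ |
| $\alpha_1$ | $-2\theta+\theta^2/4$ | $1-\theta/4$ | $1/4$ |
| $\alpha_2$ | $-\theta^2/4$ | $\theta/4$ | $-1/4$ |
| $\beta_0$ | $\theta^2$ | $0$ | $0$ |
| $\beta_1$ | $-\theta^2$ | $0$ | $1$ |

Then $\sum_i\alpha_i$ is the indicator of $Y=1$, and $\sum_i\beta_i$ is the indicator of $Y=2$.

Both $\alpha_1$ and $\beta_1$ have mean zero. Also $\alpha_2(z_1,z_2)=-\xi(z_1)\xi(z_2)/4$, where $\xi$ is the mean zero function equal to $1$ at zero and to $-\theta$ elsewhere. Hence $\alpha_i$ and $\beta_i$ have order $i$.

Write $z^{(j)}$ for the $j$th pair. Summing over the set $S$ of pairs with two zeros,
$$1_H(z)=\sum_{|S|\le t/62}\ \sum_{i\in\{0,1,2\}^t}\ \prod_{j\notin S}\alpha_{i_j}(z^{(j)})\prod_{j\in S}\beta_{i_j}(z^{(j)}).$$
Let $\phi$ be the sum of the products with $\sum_j i_j>(1+\gamma)t$. It has the required order.

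For each remaining product, the factor
$$10^{(1+\gamma)t-\sum_j i_j}\cdot 0.7^{\,|S|-t/62}$$
is at least 1. Multiply the absolute value of the product by this factor, and extend the sum to all $S$ and $i$. This gives
$$|1_H(z)-\phi(z)|\le10^{(1+\gamma)t}\,(10/7)^{t/62}\prod_{j=1}^t\Lambda(z^{(j)}),\qquad \Lambda=\sum_{i=0}^2 10^{-i}\big(|\alpha_i|+0.7|\beta_i|\big).$$

The three values of $\Lambda$ are as follows.

- At $Y=0$ it is at most $2.2\theta+0.78\theta^2<0.072$.
- At $Y=1$ it is $0.1(1-0.225\,\theta)>0.099$.
- At $Y=2$ it is $0.0975$.

So $\Lambda\le0.1\,e^{-0.225\theta}$ everywhere, and
$$|1_H(z)-\phi(z)|\le\exp\Big(t\Big(\frac{\ln10}{2000}+\frac{\ln(10/7)}{62}-\frac{0.225}{31}\Big)\Big).$$
The coefficient of $t$ is below $0.001152+0.005753-0.007258<-1/3000$. $\square$

We use $\phi$ to remove almost all the satisfying assignments of $g$. A rare event, shared by many copies of $g$, compensates for the removal. Because it is shared, a test must look at two copies to notice anything, and this doubles the order.

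**Lemma 4.3 (Thinning Gadget)** *For every $\epsilon'>0$ there are an $\epsilon>0$ and a gadget, of some width $w$ and of stretch $(1+\gamma)w$, that takes $\epsilon$ to $\epsilon'$.*

**Proof:** Let $\pi=e^{-t/3000}$. For uniform $z$, put
$$p=\Pr[g(z)=1],\qquad \zeta=3\pi+2\Pr[z\notin H\mid g(z)=1].$$
Given $g(z)=1$, the pairs are independent, and each has two zeros with probability $1/63$. Since $1/63<1/62$, we have $\zeta\to0$ as $t\to\infty$.

Let $L=\lceil1/(p\sqrt\zeta)\rceil$, and let $f$ be the OR of $g$ on $L$ disjoint blocks $z^1,\dots,z^L$. It has width $w=t$ and arity $k=2tL$. Let $\mu_1$ be uniform. Then
$$\Pr_{\mu_1}[f=0]\le e^{-1/\sqrt\zeta}.$$

Let $\omega$ equal $1/(2\pi)$ with probability $2\pi/(1+4\pi)$, and $-1/(1+2\pi)$ otherwise. Then $E[\omega]=0$. The function $\phi$ has mean zero and lies in $[-\pi,1+\pi]$, so $1+\omega\phi$ is a strictly positive density for both values of $\omega$.

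To sample $\mu_0$, draw $\omega$ once and then draw the blocks independently from $1+\omega\phi$. The density of $\mu_0$ is
$$1+\sum_{S\subseteq[L],\ |S|\ge2}E[\omega^{|S|}]\prod_{j\in S}\phi(z^j).$$
Each product has order $2(1+\gamma)t+2$, so the gadget has stretch $(1+\gamma)t$.

When $\omega$ is negative, $1+\omega\phi$ is at most $3\pi$ on $H$ and at most 2 elsewhere. Each block then satisfies $g$ with probability at most $\zeta p$. Therefore
$$\Pr_{\mu_0}[f=1]\le2\pi+L\zeta p\le2\pi+\sqrt\zeta+\zeta.$$

Choose $t$ so that both error probabilities are at most $\epsilon'/4$, and let $\epsilon=\epsilon'/(128k)$. The probability that any coordinate is marked is then at most $\epsilon'/4$. $\square$

Note that $\gamma$ does not depend on $\epsilon'$. The second gadget loses a constant factor in stretch, but its error is exponentially small.

**Lemma 4.4 (Code Gadget)** *For every multiple $k$ of 16 there is a gadget of arity $k$, width $k$ and stretch $k/16$, with at most $32^k$ terms, that takes $2^{-10}$ to $2e^{-k/48}$. Its distribution $\mu_0$ is $\tilde Z$ for a code $Z$ of dual distance above $k/4$.*

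**Proof:** At most $2^k32^{k/4}=32^{0.45k}$ words have weight at most $k/4$. Let $Z$ be spanned by $k/2$ random vectors. A fixed nonzero word is orthogonal to $Z$ with probability $32^{-k/2}$, so some choice of $Z$ has dual distance above $k/4$. Since $|Z|\cdot32^{0.45k}<32^k$, some word $z^*$ is at distance above $k/4$ from $Z$.

Let $\mu_0=\tilde Z$ and $\mu_1=\tilde Z+z^*$. These are $k/4$-wise uniform and have full support. For each word of $Z+z^*$ and each set of $7k/8$ coordinates, let $f$ have a term saying that $z$ agrees with the word on the set. There are at most $32^{k/2}2^k\le32^k$ terms.

Each coordinate is replaced or marked with probability at most $1/16$. By Lemma 4.1, at most $k/8$ coordinates are affected, except with probability $e^{-k/48}$. In that case some term is true if $b=1$. If $b=0$, a true term would make a word of $Z+z^*$ agree with a word of $Z$ on $3k/4$ coordinates, contrary to the choice of $z^*$. $\square$

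Next we follow the errors up the tower. Let $M_j$ be the length of the message of level $j$.

**Lemma 4.5** *Suppose that $G_j$ takes $\epsilon_{j-1}$ to $\epsilon_j$ for each $j$. For every $y$, at most $\epsilon_JM$ bits of $y$ are wrong, except with probability $\sum_j e^{-\epsilon_jM_j/6}$.*

**Proof:** Fix all the secrets and the constraints below level $j$. Assume that at most a fraction $\epsilon_{j-1}$ of the bits of level $j-1$ are wrong. Call $i\in[m_j]$ spoiled if one of the 32 bits describing $s^j_i$ is wrong. At most a fraction $32\epsilon_{j-1}$ of the indices are spoiled, and at level 1 none are.

In a constraint of level $j$, the entries of $I$ are uniform, independent of each other, and independent of $z=s^j_I+u$. Mark the coordinates whose index is spoiled. The formula evaluates $f_j$ with correct truth values on all unmarked coordinates, so its bit is wrong with probability at most $\epsilon_j/2$.

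Under our conditioning the constraints of level $j$ are independent. Lemma 4.1 and induction on $j$ finish the proof. $\square$

To show that the published data looks uniform, we replace the levels one at a time, starting from the bottom.

**Lemma 4.6** *Suppose that for each level $j$, circuits of size $S$ have advantage at most $\Delta$ on $P_{\mu_0}(m_j,M_j)$, where $\mu_0$ belongs to $G_j$. Then for every $y$, circuits of size $S$ distinguish the published data from uniform data with advantage at most $J\Delta$.*

**Proof:** In hybrid $j$, levels $1,\dots,j$ are uniform and the others are genuine. In hybrid $j-1$ the secret $s^j$ affects only level $j$. Fix everything except $s^j$ and the constraints of level $j$. In particular, this fixes the message of level $j$.

If $\mu_1$ is uniform, the constraints that carry a 1 are uniform and may be fixed too. The rest form an instance of the planted problem with at most $M_j$ constraints. If $\mu_1$ is a translate of $\mu_0$, the level is obtained from an instance by adding fixed vectors, which in characteristic two only negates some input bits.

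In both cases a planted instance gives hybrid $j-1$, and a uniform instance gives hybrid $j$. So each of the $J$ steps contributes at most $\Delta$. $\square$

The last lemma shows what a learner would accomplish. It uses nothing about the tower except that the formulas are computed from the published data.

**Lemma 4.7** *Suppose an algorithm runs in time $n^C$ and tolerates noise rate $\eta\le1/100$ on $\mathcal D(4K)$, where $n$ is large. Let $M=n^{C+1}$, and assume the following.*

- *The formulas are computable from the published data in time $M^{O(1)}$.*
- *Each has at most $K$ terms, out of at most $n/2$ possible terms.*
- *For every $y$, with probability at least $0.99$, at most $\eta M$ bits are wrong.*

*Then for some $y$, a circuit of size $M^{O(1)}$ distinguishes the published data from uniform data with advantage at least $1/25$.*

**Proof:** Choose $y$ uniformly and give it to the test. The test computes the formulas, and runs the learner for at most $n^C$ steps on examples drawn as in Section 3. It then draws one more example, and accepts if $h$ predicts its label.

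Suppose the data encodes $y$ with at most $\eta M$ wrong bits. Let $D$ be the distribution of an example given that its bit is not wrong. Before this conditioning each variable is zero with probability at most $2K/n$, so $D\in\mathcal D(4K)$. The learner therefore sees $c$ and $D$ with noise rate at most $\eta$. Overall, the test accepts with probability at least
$$0.99\cdot\tfrac34\cdot0.99\cdot\tfrac34>0.55.$$

If the data is uniform, it is independent of $y$. The index of the last example was drawn earlier with probability at most $n^C/M\le0.01$. Otherwise its label is a fair coin, independent of the prediction. So the test accepts with probability at most $0.51$.

By averaging, we can fix $y$ and the coins of the test. $\square$

**Theorem 4.1** *Assume Hypotheses 1 and 2. For every $C$ there is a $\kappa>0$ such that no algorithm that learns monomials in time $n^C$ tolerates noise rate $n^{-\kappa}$.*

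**Proof:** We may take $C$ to be an integer. Choose $r$ so that
$$\Gamma=(1+\gamma)^r\ge3(C+1)/\delta.$$
Put $\epsilon_r=2^{-10}$. Using Lemma 4.3, choose thinning gadgets $G_r,G_{r-1},\dots,G_1$ in this order, so that $G_j$ takes some $\epsilon_{j-1}>0$ to $\epsilon_j$. If $W$ is the product of their widths, the product of their stretches is $\Gamma W$. These gadgets depend only on $C$.

Let $a$ be a constant, large in terms of $C$ and the gadgets. Let $k\to\infty$ through multiples of 16, and let $G_{r+1}$ be the code gadget of arity $k$. Set
$$\ell=ak,\qquad A=a_{r+1}=a^{\Gamma W},\qquad n=a^{3Wk},\qquad M=n^{C+1},\qquad \eta=2e^{-k/48}.$$
With $\kappa=1/(150W\ln a)$, for large $k$ we have
$$\eta=2n^{-1/(144W\ln a)}\le n^{-\kappa}.$$
Suppose an algorithm runs in time $n^C$ and tolerates rate $n^{-\kappa}$. We check the conditions of Lemma 4.7.

A term is a set of at most $Wk$ of the $32a^2k$ literals on $s^1$. The number of possible terms is thus at most
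$$(32e\,a^2/W)^{Wk}\le n/2,$$
and we may take $K=n/2$. If repeated terms are discarded while multiplying out, the formulas are computed in time $M^{O(1)}$, with an absolute exponent. Every level below the top has at least $\ell$ bits, and $\eta M\to\infty$. So by Lemma 4.5, with probability $1-o(1)$ at most $\eta M$ bits are wrong.

Lemma 4.7 now gives a circuit with advantage $1/25$. By the choice of $a$, its size is
$$M^{O(1)}=2^{O(CWk\log a)}\le2^{ak}=2^\ell .$$

On the other hand, the planted problems of levels $1,\dots,r$ are $\ell$-hard by (1) and Hypothesis 1. The top level has $A\ell$ variables and
$$M=a^{3(C+1)Wk}\le A^{\delta k}$$
constraints, so its problem is $\ell$-hard by Hypothesis 2. By Lemma 4.6 the advantage is at most $(r+1)/\log\ell$, which tends to zero. This is a contradiction. $\square$

Under noise rate $\eta$, the least error OPT of a monomial on the noisy examples is at most $\eta$. A learner with error $n^{o(1)}\cdot\mathrm{OPT}+1/8$ would therefore tolerate rate $n^{-\kappa}$ for every $\kappa>0$.

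**Corollary 4.1** *Under Hypotheses 1 and 2, no polynomial time algorithm learns monomials with malicious noise rate $n^{-o(1)}$, and none learns them agnostically with approximation ratio $n^{o(1)}$.*

## 5 Extensions

The proof used large arity only to make $\eta$ inverse polynomial in $n$. With constant arity, the examples have a constant number of zeros, and $\eta$ is inverse polynomial in that number. Recall that for constant $\epsilon$, the algorithm of [MP96] tolerates a rate of order $\lambda^{-2}$ on $\mathcal D(\lambda)$.

**Theorem 5.1** *Assume the polynomial form of Hypothesis 1. For every $C$ there is a $\kappa>0$ such that, for every large enough constant $\lambda$, no algorithm running in time $n^C$ tolerates noise rate $\lambda^{-\kappa}$ on $\mathcal D(\lambda)$.*

**Proof:** Choose thinning gadgets as in Theorem 4.1, now with $\Gamma\ge16(C+1)$. A formula at level $r$ has at most $K_0$ terms, where $K_0$ depends only on $C$.

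Let $k$ be the largest multiple of 16 with $4(32K_0)^k\le\lambda$, and put the code gadget of arity $k$ on top. Each $F_i$ then has at most $K=(32K_0)^k\le\lambda/4$ terms. With $\kappa=1/(50\ln(32K_0))$ and $\lambda$ large,
$$\eta=2e^{-k/48}\le\min\{\lambda^{-\kappa},1/100\}.$$

Take $\ell=1$, let $a\to\infty$, and set $n=a^{2Wk}$ and $M=n^{C+1}$. There are at most $(32a+1)^{Wk}\le n/2$ possible terms. By Lemmas 4.5 and 4.7, a learner would give a circuit of size polynomial in $a$ with advantage $1/25$.

All the gadgets are fixed. The top one is $k/4$-wise uniform, and its level has $m=a^{\Gamma W}$ variables and $M\le m^{k/8}$ constraints. The other levels satisfy (1). The hypothesis and Lemma 4.6 therefore bound the advantage by $o(1)$, a contradiction. $\square$

We can also replace Hypothesis 2 by Learning With Errors [Reg09], at the cost of a power of $\log\log n$ in the exponent. Let $Q$ be the least prime above $N^2$. A sample for a uniform secret $s\in\mathbb F_Q^N$ is a pair $(x,\langle x,s\rangle+\chi)$. Here $x$ is uniform and $\chi$ is a rounded Gaussian of standard deviation $N$.

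**Hypothesis 3 (Learning With Errors)** *Circuits of size $2^{o(N)}$ have advantage $o(1)$ in distinguishing $2^{o(N)}$ samples from uniform pairs.*

We store partial inner products in a tower and decrypt by reading them. Table lookups for this decryption appear in [Var26]. To withstand wrong bits we use the polynomial encoding of inner products due to Aaronson and Wigderson [AW09].

**Theorem 5.2** *Assume Hypothesis 3 and the subexponential form of Hypothesis 1. There is a constant $b$ such that no polynomial time algorithm for monomials tolerates noise rate $n^{-1/(\log\log n)^b}$.*

**Proof:** We describe the tower, the table it encodes, and the formulas that decrypt.

*The tower.* Choose $r_0$ thinning gadgets as in Theorem 4.1, with $(1+\gamma)^{r_0}\ge32$. They lead from some $\epsilon_0>0$ to $2^{-10}$. Below them put a fixed code gadget that takes $2^{-10}$ to $\epsilon_0$. Call this sequence a round.

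A round starts and ends at error $2^{-10}$, so rounds can be stacked. If $W$ is the product of its widths, the product of its stretches is at least $2W$.

Stack $r$ rounds, where $r\to\infty$ through multiples of 3. Set
$$v=(2W)^r,\qquad t=2^{2^{r/3}},\qquad N=tv,\qquad \ell=N,\qquad a=N^B,$$
where $B\ge4$ is an integer large enough for the finitely many gadgets in a round. Then $2^r=\Theta(\log^3N)$ and $v=(\log N)^{O(1)}$. The tower has $O(\log\log N)$ levels and size $\exp((\log N)^{O(1)})$. By (1), Hypothesis 1 allows its top level to carry $N^{4v}$ bits.

*The table.* Split each $x\in\mathbb F_Q^N$ into $t$ blocks of length $v$. Let $x(\tau)$ be the vector of polynomials of degree below $t$ whose values at $1,\dots,t$ are these blocks. Then $P(\tau)=\langle x(\tau),s(\tau)\rangle$ has degree at most $2t-2$, and
$$\langle x,s\rangle=\sum_{\tau=1}^tP(\tau).$$

Let $R=O(\log N)$ be a multiple of 4 with $2^R>Q^2$. Choose sets $S_q\subset[16R]$ of size $R$, for $q\in\mathbb F_Q$, whose pairwise intersections are smaller than $R/2$. They exist because, if each set takes one random element from each of $R$ groups of 16, a given pair fails with probability at most $2^R16^{-R/2}=2^{-R}$.

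The table has a row for each $\tau\in[4t]$ and $x'\in\mathbb F_Q^v$. The row is the indicator vector of $S_q$, where $q=\langle x',s(\tau)\rangle$. In all there are $64tRQ^v\le N^{4v}$ bits, and we encode them with the tower. By Lemma 4.5, with probability $1-o(1)$ at most a fraction $2^{-10}$ of them are wrong.

Call a row bad if more than $R/4$ of its bits are wrong. In the event above, at most $1/16$ of the rows are bad. Say that a row *accepts* $q$ if at least $3R/4$ of its formulas in the positions $S_q$ are true. This condition is a DNF of width $RW^r$. A row that is not bad accepts its true value and no other.

*The formulas.* For each bit $y_i$ of the message, publish a fresh sample $(x,u)$ with $y_i\lfloor Q/2\rfloor$ added to its second entry. Let $F_i$ say that there is a polynomial $P'$ of degree at most $2t-2$ with two properties:

- The value $u-\sum_{\tau=1}^tP'(\tau)$ is closer to $\lfloor Q/2\rfloor$ than to 0 modulo $Q$.
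- For at least $3t$ points $\tau\in[4t]$, the row $(\tau,x(\tau))$ accepts $P'(\tau)$.

This is a DNF of width $3tRW^r=3RN/2^r=O(N/\log^2N)$ over $32N^{B+1}$ literals. So there are $2^{O(N/\log N)}$ possible terms, and $F_i$ can be computed in time $2^{O(N/\log N)}$. Set $n=2^{\lceil N/\sqrt{\log N}\rceil}$. For a learner running in time $n^C$, set $M=n^{C+1}=2^{o(N)}$.

*The noise rate.* Suppose fewer than $t$ of the rows $(\tau,x(\tau))$ are bad. Then $P$ has the second property. Any $P'$ with that property agrees with $P$ on more than $2t$ points, and so equals $P$. Hence $y_i$ is not wrong unless $|\chi|\ge Q/8$, which has probability below $2^{-N}$.

Fix $s$ and a tower in which at most $1/16$ of the rows are bad. Let $p_\tau$ be the fraction of bad rows at the point $\tau$, so that $\sum_\tau p_\tau\le t/4$. Any $t$ of the vectors $x(\tau)$ are independent and uniform. The probability of meeting at least $t$ bad rows is therefore at most
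$$\sum_{|S|=t}\ \prod_{\tau\in S}p_\tau\le\frac{(t/4)^t}{t!}\le(e/4)^t .$$
The samples are independent. By Lemma 4.1, with probability $1-o(1)$ the fraction of wrong bits is at most $\eta=2^{-t/2}$.

Now $t=N/v$, while $N\ge\log n$ and $v=(\log\log n)^{O(1)}$. Thus $\eta\le n^{-1/(\log\log n)^b}$ for a constant $b$ that does not depend on $C$.

*The contradiction.* A learner tolerating this rate gives, by Lemma 4.7, a message $y$ and a circuit of size $2^{o(N)}$ with advantage $1/25$. For fixed $s$ and fixed samples, Lemma 4.6 lets us replace the tower by uniform data at a cost of $O(\log\log N/\log N)$. After that, $s$ occurs only in the samples, and Hypothesis 3 lets us replace these at a cost of $o(1)$. So the advantage is $o(1)$, a contradiction. $\square$

We return to Hypothesis 2. Most attacks on noisy linear equations look for a biased parity of the right hand sides. The next lemma shows, with no assumption, that all such biases are far below $2^{-\ell}$.

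**Lemma 5.1** *In the setting of Hypothesis 2, take $\delta=1/16$. With probability $1-o(1)$ over the tuples $I$, as $k\to\infty$, every nonempty parity of the bits of the planted vectors $u$ has bias at most $\exp(-A^{1/4}\ell/128)$.*

**Proof:** Suppose the parity touches $r$ constraints. Its bias is a product of one factor for each of them and one for the secret. A constraint touched in at most $k/4$ coordinates contributes zero. Any other contributes at most $(31/32)^{k/4}\le e^{-k/128}$. This settles the case $rk\ge A^{1/4}\ell$.

The secret contributes zero unless every variable that is touched is touched at least twice. A nonzero bias thus requires at least $rk/8$ of the $rk$ indices to repeat an earlier one. For $rk<A^{1/4}\ell$, the probability that some $r$ constraints have so many repetitions is at most
$$A^{rk/16}\,2^{rk}\,(A^{-3/4})^{rk/8}=(2A^{-1/32})^{rk}.$$
For large $A$, the sum over $r\ge1$ is $o(1)$. $\square$

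The exponent $\kappa$ in Theorem 4.1 is very small and depends on the running time. Whether one exponent defeats all polynomial time algorithms remains open. The reduction also needs Hypothesis 1 at nearly its full exponent $d/2$, and we do not know how to avoid this.
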